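# On the Largest Turning Radius of Three Non-stopping Carriers Holding a Nearly Vertical Panel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to constant factors, how wide the turns of three non-stopping carriers can be while they hold a tilted panel at rest. A panel is a rigid load whose center of mass lies inside the triangle of its cable anchors. We assume taut massless cables of length $L$, a positive lower limit on their elevation, and a bounded ratio between carrier speeds. The known existence condition fails when the angle $\delta$ between the panel and the vertical is zero. We show that single-frequency sinusoidal forces give a turning radius of at most order $L\sin\delta$. If the elevation and speed limits are loose enough for the given triangle, the best radius over all flights has order $L\sin^\alpha\delta$, where $\alpha\in\{0,\frac12,1\}$ can be read from the anchor positions. Generically $\alpha=0$, so the radius need not shrink at all. The carriers achieve this by nearly unloading their cables one at a time, and we prove that such a drop in tension is unavoidable.

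## I. Introduction

Fixed-wing aircraft are efficient carriers, but they can neither stop nor turn sharply. Their use for lifting a point mass with cables was studied by Williams and Ockels [1]. Gabellieri and Franchi [2] showed that three non-stopping carriers can keep the full pose of a rigid load constant. Their result has one hypothesis on the attitude: no equilibrium cable force may lie in the plane of the three anchors.

The construction was extended to any number $n\ge3$ of carriers in [3], under the corresponding hypothesis. That work also gives a numerical planner with speed and bank limits. The manifold of admissible forces is described in [4], with a family of solutions whose rank assumption is verified for $n\ge4$. Feedback control is treated in [5], and cables of variable length in [6].

The closed-form designs in [2]–[4], [6] use sinusoidal internal forces of a single frequency. To our knowledge, it has not been determined how close three carriers with a limited turning ability can come to the attitudes excluded in [2]. The question arises when a panel is to be held upright. A nearly vertical panel forces every substantially loaded cable to lie almost in its plane, which seems to leave no room for turning.

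Our contributions concern flights with the elevation and speed limits of Problem 1. (i) We prove that, for sinusoidal designs, the turning radius vanishes at least linearly as a panel becomes vertical. (ii) For generic panels and sufficiently loose limits, we construct periodic flights whose radius stays proportional to the cable length. (iii) For every other panel we find the optimal rate, which is a square root or linear. (iv) We show that the minimum tensions of our flights have the best possible order. (v) We treat exactly vertical panels, and one degenerate attitude of a general load.

The generic construction resembles finger gaiting in grasping [7], where one finger is relocated while the others hold the object. Here the supporting carriers must also keep moving, and no cable may go slack.

Sec. II states the problem and Sec. III contains the analysis. Sec. IV gives an example in which the cables never meet, and Sec. V concludes.

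## II. Problem Statement

### A. Mathematical background

A rigid load of mass $m_L$ is at rest with its center of mass (CoM) at the origin. Three massless cables of length $L$ are attached at non-collinear anchors $B_i$, with positions $\mathbf b_i$. Cable $i$ has unit direction $\mathbf q_i$ and tension $T_i>0$. It exerts the force $\mathbf f_i=T_i\mathbf q_i$, and its carrier is at $\mathbf p_{Ri}=\mathbf b_i+L\mathbf q_i$. With $\mathbf e_3$ pointing upward, equilibrium reads

$$\sum_i\mathbf f_i=m_Lg\,\mathbf e_3,\qquad \sum_i\mathbf b_i\times\mathbf f_i=\mathbf 0. \tag{1}$$

Two solutions of (1) differ by internal forces, that is, by pairs of opposite forces along the sides of the anchor triangle. The components of the $\mathbf f_i$ normal to the anchor plane are therefore fixed. The hypothesis of [2] is that none of them is zero.

Except in Fact 6, the load is a *panel*:

$$\sum_i\mu_i\mathbf b_i=\mathbf 0,\qquad \mu_i>0,\qquad\sum_i\mu_i=1.$$

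We tilt it about a horizontal axis $\mathbf e_x$ lying in its plane. Let $(\mathbf e_x,\mathbf e_z,\mathbf n)$ be an orthonormal body frame with

$$\mathbf b_i=x_i\mathbf e_x+z_i\mathbf e_z,\qquad \mathbf e_3=\cos\delta\,\mathbf e_z+\sin\delta\,\mathbf n .$$

The coordinates $(x_i,z_i)$ are fixed while $\delta\in(0,\pi/2]$ varies. The normal components of the forces are $\mu_im_Lg\sin\delta$, so the hypothesis of [2] fails exactly in the limit $\delta=0$.

### B. Non-stop flights with wide turns

For $K>1$, a *$K$-flight of radius $\rho>0$* is a $C^2$ solution of (1) on $t\ge0$, with positive tensions, such that for some $v>0$ and all $i,t$,

$$\mathbf q_i\cdot\mathbf e_3\ge\frac1K,\qquad v\le\|\dot{\mathbf p}_{Ri}\|\le Kv,\qquad \operatorname{curvature}(\mathbf p_{Ri})\le\frac1\rho . \tag{2}$$

The first condition keeps each carrier above its anchor. The second gives the carriers a common speed band. Since they fly on spheres of radius $L$, we always have $\rho\le L$.

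**Problem 1.** Let $\rho^*(\delta,K)$ be the supremum of the radii of $K$-flights. Find its order as $\delta\to0$.

The answer depends on the position of the anchors relative to the *center line* $x=0$. Either exactly one anchor is on this line, with the other two on opposite sides, or none is on it and exactly two are on the same side. We call the panel:

- *generic* ($\alpha=0$) if no anchor is on the center line, and the two anchors on the same side have different heights $z_i$;
- *apex* ($\alpha=\frac12$) if one anchor is on the center line, and it is strictly the highest or strictly the lowest;
- *blocked* ($\alpha=1$) otherwise.

For a given triangle and CoM, all but finitely many directions of the tilt axis are generic.

## III. Turning Radius Analysis

We begin with coordinates and three tools. The letters $c,C$ denote positive constants that may change from line to line. They depend on the anchors and, in upper bounds, on $K$. They never depend on $\delta$ or $L$. A curve is *regular* if its velocity never vanishes.

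Put $\eta=\tan\delta$ and $r=\rho/L$, and scale time so that $v/L=1$. Until Theorem 1, $\eta>0$ is sufficiently small. Write

$$\mathbf f_i=m_Lg\cos\delta\,(h_i\mathbf e_x+w_i\mathbf e_z+\eta\mu_i\mathbf n).$$

Then (1) is equivalent to the following equations for the planar forces $u_i=(h_i,w_i)$:

$$\sum_i h_i=0,\qquad\sum_i w_i=1,\qquad\sum_i(x_iw_i-z_ih_i)=0. \tag{3}$$

If $\sin\delta\le1/(2K)$, a $K$-flight has $\mathbf q_i\cdot\mathbf e_z\ge1/(2K)$, and so $w_i>0$. We describe carrier $i$ by the point

$$P_i=(\sigma_i,y_i),\qquad \sigma_i=\frac{h_i}{w_i},\qquad w_iy_i=\eta\mu_i . \tag{4}$$

We call $\sigma_i$ the *slope* of the cable. The coordinate $y_i>0$ measures its deviation from the panel.

The direction $\mathbf q_i$ is the normalization of $\sigma_i\mathbf e_x+\mathbf e_z+y_i\mathbf n$. On bounded sets, this chart and its inverse have bounded derivatives. Every $K$-flight therefore satisfies, for a constant $c_0>0$,

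$$\|P_i\|\le C,\qquad c_0\le\|\dot P_i\|\le C,\qquad \operatorname{curvature}(P_i)\le C/r. \tag{5}$$

Conversely, suppose that a solution of (3) with all $w_i>0$ satisfies, for some $r\le1$,

$$\|P_i\|\le C,\qquad c\le\|\dot P_i\|\le C,\qquad\|\ddot P_i\|\le C/r. \tag{6}$$

Then it is a $K_0$-flight of radius $cLr$, with $K_0$ determined by the constants in (6).

Call $t\ge1$ a *turning time* of carrier $i$ if $|\dot\sigma_i(t)|\le c_0/2$.

**Proposition 1.** *In a $K$-flight, every carrier has arbitrarily large turning times. At each of them, $y_i\ge cr$ and $w_i\le C\eta/r$.*

*Proof.* Without arbitrarily large turning times, $\dot\sigma_i$ would eventually keep one sign and exceed $c_0/2$ in modulus. This contradicts the boundedness of $\sigma_i$.

At a turning time $t$, the $y$-component of the unit tangent of $P_i$ has modulus at least $\sqrt3/2$. By (5), the tangent rotates at a rate of at most $C/r$. Hence $|\dot y_i|\ge c_0/2$ on $[t-c_1r,t+c_1r]$, for a constant $c_1\in(0,1]$. On this interval $y_i$ is monotone and positive, so $y_i(t)\ge c_0c_1r/2$. The bound on $w_i$ follows from (4). ∎

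A wide turn thus requires a lightly loaded cable. If an anchor is on the center line, the other two cables must at some point be lightly loaded together. To show this, label that anchor $B_2$, so that $x_2=0$ and $x_1x_3<0$. For $i=1,3$ set

$$\zeta_i=z_i-z_2,\qquad A_i=x_i-\zeta_i\sigma_i,$$

and let

$$W=w_1+w_3,\qquad S=\frac{w_1\sigma_1+w_3\sigma_3}{W}.$$

Taking moments about $B_2$ turns (3) into

$$w_1A_1+w_3A_3=0,\qquad w_2=1-W,\qquad\sigma_2=-\frac{WS}{1-W}. \tag{7}$$

**Proposition 2.** *If $x_2=0$, every $K$-flight has an interval $I\subset[2,\infty)$ of length $cr$ on which $W\le C\eta/r$.*

*Proof.* Since $|\dot y_i|\le C$, it suffices by (4) to find a time $t^*\ge2$ with $y_1(t^*),y_3(t^*)\ge cr$. From (4) and (7),

$$\mu_1|A_1|\,y_3=\mu_3|A_3|\,y_1. \tag{8}$$

If $\zeta_1=0$, then $|A_1|=|x_1|>0$ and $A_3$ is bounded. Thus $y_1\ge cy_3$, and any late turning time of carrier 3 will do. The case $\zeta_3=0$ is symmetric. From now on let $\zeta_1\zeta_3\ne0$. By (8), $A_1$ and $A_3$ have the same zeros.

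Suppose that they vanish at some $t_0\ge2$. Let $t^*\ge t_0$ be the first turning time of carrier 1 or 3, say of carrier 1. If it is also a turning time of carrier 3, we are done. Otherwise $|\dot\sigma_3|>c_0/2$ on $[t_0,t^*+\epsilon]$ for some $\epsilon>0$. On that interval,

$$|A_3(t)|\ge c(t-t_0),\qquad|A_1(t)|\le C(t-t_0).$$

By (8) and continuity, $y_3(t^*)\ge cy_1(t^*)\ge cr$.

Suppose instead that they have no zero in $[2,\infty)$. Let $M$ bound $|A_1|$ and $|A_3|$, and choose $\epsilon>0$ and $t_0>2+\sqrt{M/\epsilon}$. Minimize $|A_i(t)|+\epsilon(t-t_0)^2$ over $i\in\{1,3\}$ and $t\ge2$. Say the minimum is attained at $i=1$, $t=t^*$. Then $\epsilon(t^*-t_0)^2\le M$, so $t^*>2$ and

$$|\dot A_1(t^*)|=2\epsilon|t^*-t_0|\le2\sqrt{\epsilon M}.$$

For small $\epsilon$, $t^*$ is therefore a turning time of carrier 1. Minimality also gives $|A_3(t^*)|\ge|A_1(t^*)|>0$. Again (8) yields $y_3(t^*)\ge cy_1(t^*)\ge cr$. ∎

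We will use Propositions 1 and 2 together. If $x_2=0$ and $r\ge\Lambda\eta$ for a large enough constant $\Lambda$, then

$$W<\tfrac12\ \text{ on } I,\qquad\text{and}\qquad|\dot\sigma_2|>\tfrac{c_0}2\ \text{ whenever } t\ge1 \text{ and } W\le\tfrac12. \tag{9}$$

The last tool serves the constructions. It replaces a zero product by a small constant product, as interior-point methods do, while keeping second derivatives bounded.

**Proposition 3.** *Let $a,d\ge0$ be smooth functions with a common period and $ad\equiv0$. For $0<s\le1$ put*

$$a_{(s)}=a+\frac{s^2}{s+d},\qquad d_{(s)}=d+\frac{s^2}{s+a}.$$

*Then $a_{(s)}d_{(s)}\equiv s^2$. Both functions are at least $cs^2$ and are bounded in $C^2$, uniformly in $s$. As $s\to0$, they converge in $C^1$ to $a$ and $d$.*

*Proof.* Where $d=0$, the product is $(a+s)\,s^2/(s+a)=s^2$. The case $a=0$ is symmetric, and the lower bounds are immediate.

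Since $d\ge0$, Taylor's formula gives Glaeser's inequality $d'^2\le2\|d''\|_\infty d$ [8]. For $\varphi=s^2/(s+d)$ we have $0<\varphi\le s$ and

$$|\varphi'|=\frac{s^2|d'|}{(s+d)^2}\le C\sqrt s,\qquad|\varphi''|\le\frac{s^2|d''|}{(s+d)^2}+\frac{2s^2d'^2}{(s+d)^3}\le5\|d''\|_\infty .$$

The same estimates hold with $a$ in place of $d$. ∎

### A. Sinusoidal forces

**Fact 1.** *Consider a $K$-flight of any panel in which each force is a constant plus a sinusoid of one common frequency. Then $r\le C\eta$, whatever the offsets, amplitudes and phases.*

*Proof.* Choose a cable whose $w_i$ has mean $\bar w\ge1/3$, and drop the index. In a suitable phase variable $\tau$, we have $w=\bar w+\beta\cos\tau$ with $0\le\beta<\bar w$. Primes denote derivatives in $\tau$.

Let $\tau_0$ be a critical point of $\sigma$. The carrier does not stop, so $y'(\tau_0)\ne0$. Hence $w'(\tau_0)\ne0$ and $\beta>0$.

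The quantity $h''w'-h'w''$ is constant, and its value at $\tau=0$ is $\beta h'(0)$. At $\tau_0$ we have $h'=\sigma w'$, and therefore

$$\sigma''=\frac{\beta h'(0)}{ww'},\qquad|y'|=\frac{\eta\mu|w'|}{w^2}.$$

At $\tau=0$ we have $0<\|P'(0)\|=|h'(0)|/w(0)\le3|h'(0)|$. The speed bounds in (5) then give $|y'(\tau_0)|\le C|h'(0)|$. So the radius of curvature of $P$ at $\tau_0$ satisfies

$$cr\le\frac{y'^2}{|\sigma''|}\le C\eta\,\frac{w'^2}{\beta w}=C\eta\,\frac{\beta\sin^2\tau_0}{\bar w+\beta\cos\tau_0}\le C\eta\,\frac{\sin^2\tau_0}{1+\cos\tau_0}\le2C\eta .\qquad∎$$

### B. Blocked case

**Fact 2.** *For a blocked panel, every $K$-flight has $r\le C\eta$. There are periodic flights satisfying (6) with $r=\eta$ and $w_i\ge c$.*

*Proof. Upper bound with no anchor on the center line.* Label the anchors so that $x_2x_3>0$ and $z_2=z_3$. From (3),

$$x_2w_2+x_3w_3=-w_1\big(x_1-(z_1-z_2)\sigma_1\big). \tag{10}$$

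Thus $1-w_1\le Cw_1$, and $w_1\ge c$ at all times. Proposition 1 gives $r\le C\eta$.

*Upper bound with $x_2=0$ and $\zeta_1\zeta_3\le0$.* We first show that, for some constant $\gamma>0$,

$$|S|\le\gamma\ \Longrightarrow\ |A_1|+|A_3|\ge\gamma .$$

This is clear if some $\zeta_i=0$, because then $A_i=x_i\neq0$. Otherwise $x_1/\zeta_1$ and $x_3/\zeta_3$ are nonzero and have the same sign. If both $A_i$ are small, the slopes $\sigma_1,\sigma_3$ are close to these two numbers. Their convex combination $S$ is then bounded away from zero.

By (7), $A_1A_3\le0$, and where the $A_i$ are nonzero,

$$S=\frac{A_3\sigma_1-A_1\sigma_3}{A_3-A_1}.$$

Hence $|\dot S|\le C$ whenever $|S|\le\gamma$. It follows that $\min(|S|,\gamma)$ is $C$-Lipschitz in time.

We may assume $r\ge\Lambda\eta$, so that (9) holds. Choose $t_1\in I$ with $\sigma_2(t_1)\ne0$. Then $S(t_1)\neq0$ and

$$|\sigma_2(t_1)|\le2W(t_1)|S(t_1)|\le C/\Lambda.$$

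Move from $t_1$ in the time direction in which $|\sigma_2|$ decreases. Stop at the first time $t_2$ at which $\sigma_2=0$ or $W=1/2$. By (9), $|t_2-t_1|\le2|\sigma_2(t_1)|/c_0$. For large $\Lambda$ this is less than 1, so all the times involved exceed 1.

In both cases (7) gives $|S(t_2)|=|\sigma_2(t_2)|\le|\sigma_2(t_1)|$. Since $S$ is bounded,

$$c|S(t_1)|\le\min(|S(t_1)|,\gamma)\le C|\sigma_2(t_1)|\le CW(t_1)|S(t_1)|.$$

Therefore $c\le W(t_1)\le C\eta/r$.

*Construction.* In a blocked panel the $x_i$ are distinct. Put $(k_1,k_2,k_3)=(x_2-x_3,\,x_3-x_1,\,x_1-x_2)$. These numbers are nonzero, and $\sum k_i=\sum x_ik_i=0$. Choose $l_i$ with $\sum l_i=0$ and $\sum x_il_i=\sum z_ik_i$, and fix $\epsilon>0$ with $\epsilon|k_i|<\mu_i$ for all $i$. The forces

$$h_i=\eta k_i\sin\tau,\qquad w_i=\mu_i+\epsilon k_i\cos\tau+\eta l_i\sin\tau$$

satisfy (3). As $\eta\to0$, the curve $P_i/\eta$ converges in $C^2$ to

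$$\frac{(k_i\sin\tau,\ \mu_i)}{\mu_i+\epsilon k_i\cos\tau}.$$

This limit is regular: its second component is stationary only when $\sin\tau=0$, and there its first component is not. Setting $\tau=t/\eta$ gives (6). ∎

Sinusoids are thus optimal in order for blocked panels. In the other two cases they are not.

### C. Apex case

**Fact 3.** *For an apex panel, every $K$-flight has $r\le C\sqrt\eta$. There are periodic flights satisfying (6) with $r=\sqrt\eta$ and $w_i\ge c\sqrt\eta$.*

*Proof.* Here $x_2=0$ and $\zeta_1\zeta_3>0$.

*Upper bound.* We may assume $r\ge\Lambda\eta$. By (9), $\sigma_2$ changes by at least $cr$ over $I$. By (7) and Proposition 2, $|\sigma_2|\le C\eta/r$ on $I$. Hence $r^2\le C\eta$.

*Construction.* We aim the lines of cables 1 and 3 at a point near $B_2$. The weight then passes back and forth between this pair and cable 2. For $(\xi,S)$ near $(0,0)$ and $i=1,3$, define

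$$\sigma_i=\frac{x_i-\xi S}{\zeta_i-\xi},\qquad\sigma_i^0=\frac{x_i}{\zeta_i}.$$

The numbers $\sigma_1^0$ and $\sigma_3^0$ have opposite signs. So the equations

$$\theta_1+\theta_3=1,\qquad\theta_1\sigma_1+\theta_3\sigma_3=S$$

define smooth positive functions $\theta_i(\xi,S)$. Moreover $A_i=\xi(S-\sigma_i)$, so $\theta_1A_1+\theta_3A_3=0$. For any $W\in(0,1)$, we therefore obtain an equilibrium by setting $w_i=W\theta_i$ and taking $w_2,\sigma_2$ from (7).

Choose smooth $2\pi$-periodic functions $a,d\ge0$ such that

$$ad\equiv0,\qquad(\cos\tau,a)\text{ and }(\sin\tau,d)\text{ are regular curves}. \tag{11}$$

It suffices to take bumps with disjoint supports, with $a'\ne0$ at $0,\pi$ and $d'\ne0$ at $\pm\pi/2$.

Let $s=\sqrt\eta$, $Y=s+a_{(s)}$ and $Z=s+d_{(s)}$. Proposition 3 gives $s/Y+s/Z=1$ and $Z/Y=s/a_{(s)}$. Set

$$W=s/Y,\qquad\xi=s\cos\tau,\qquad S=-\epsilon\,a_{(s)}\sin\tau .$$

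Substitution in (4) and (7) yields

$$\frac{P_2}{s}=(\epsilon\sin\tau,\ \mu_2Z),\qquad\frac{P_i-(\sigma_i^0,0)}{s}=\left(\frac{\sigma_i^0-S}{\zeta_i-\xi}\cos\tau,\ \frac{\mu_iY}{\theta_i}\right)\quad(i=1,3).$$

For small $\epsilon$ and $s$, these three curves are uniformly bounded in $C^2$. As $(\epsilon,s)\to0$, the curves with $i=1,3$ converge in $C^1$ to

$$\left(\frac{\sigma_i^0}{\zeta_i}\cos\tau,\ \frac{\mu_i\,a}{\theta_i(0,0)}\right),$$

which is regular by (11). Fix a small $\epsilon>0$. As $s\to0$, the curve $P_2/s$ converges in $C^1$ to the regular curve $(\epsilon\sin\tau,\mu_2d)$.

Setting $\tau=t/s$ gives (6) with $r=s$. Since $Y$ and $Z$ are bounded, every $w_i$ is at least $cs$. ∎

### D. Generic case

We first solve the limiting problem $\eta=0$, allowing zero tension. Each carrier sweeps through the plane of the panel in one direction while it is loaded. It flies back outside the plane while the other two hold the load.

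A *relay* consists of smooth functions $a_i,d_i,\bar\sigma_i$, $i=1,2,3$, with a common period, such that:

- **(R1)** $a_i,d_i\ge0$ and $a_id_i\equiv0$, and at each time at most one $a_i$ vanishes;
- **(R2)** the planar forces $u_i=a_i(\bar\sigma_i,1)$ satisfy (3);
- **(R3)** each curve $(\bar\sigma_i,d_i)$ is regular.

We will use the fact that forces at two distinct points can produce any planar wrench. For each pair of anchors, fix a linear map that assigns such forces to a wrench.

**Proposition 4.** *Every generic panel has a relay.*

*Proof.* After relabeling, and reflecting $x$ if necessary, we have $x_1<0$, $x_2,x_3>0$ and $z_2<z_3$. Say that a cable with $w_i>0$ *advances* if $x_i\sigma_i$ has positive derivative.

*Step 1: three equilibria on two cables.* The line of cable $j$ passes through the point $(0,\xi)$ when its slope is

$$\sigma_j(\xi)=\frac{x_j}{z_j-\xi}.$$

Its moment in (3) is then $-\xi h_j$. If $\sigma_j(\xi)\sigma_k(\xi)<0$, there are unique $w_j,w_k>0$ with $w_j+w_k=1$ and $h_j+h_k=0$. With $u_i=0$ for the third cable, these forces solve (3). Call this equilibrium $F^i(\xi)$. Both loaded cables advance as $\xi$ increases.

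Take $M>\max_i|z_i|$ and put

$$\xi_2=-M,\qquad\xi_1=\tfrac12(z_2+z_3),\qquad\xi_3=M.$$

In each case the two relevant slopes have opposite signs, so $F^i:=F^i(\xi_i)$ is defined. We will visit these equilibria in the cyclic order $F^2\to F^1\to F^3\to F^2$. Since $x_j\sigma_j(\xi)=x_j^2/(z_j-\xi)$,

$$x_3\sigma_3(\xi_2)<x_3\sigma_3(\xi_1),\qquad x_2\sigma_2(\xi_1)<x_2\sigma_2(\xi_3),\qquad x_1\sigma_1(\xi_3)<x_1\sigma_1(\xi_2). \tag{12}$$

That is, $x_j\sigma_j$ increases for the cable that is loaded in two consecutive equilibria.

*Step 2: the return stage of carrier $i$.* Choose a smooth regular curve $(\bar\sigma_i,d_i)$ on $\tau\in[0,1]$, with $d_i\ge0$, such that:

- $d_i=0$ and $x_i\bar\sigma_i'>0$ on $[0,\frac13]\cup[\frac23,1]$;
- $x_i\bar\sigma_i(0)$ exceeds the value of $x_i\sigma_i$ at the equilibrium preceding $F^i$;
- $x_i\bar\sigma_i(1)$ is less than the value of $x_i\sigma_i$ at the equilibrium following $F^i$.

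Part of a racetrack has these properties. It leaves the axis $d=0$ by a U-turn, runs back, and rejoins the axis by a second U-turn.

Let $\beta\ge0$ be smooth, zero on $[\frac13,\frac23]$, and positive at $0$ and $1$. Give cable $i$ the force $u_i=\epsilon^2\beta\,(\bar\sigma_i,1)$. Give the other two cables the forces of $F^i(\xi_i+\epsilon\tau)$, plus the correction that cancels the wrench of $u_i$.

Without the correction, those two cables advance at a rate of order $\epsilon$. The correction is $O(\epsilon^2)$ in $C^1$. For a small fixed $\epsilon>0$, they therefore remain loaded and advance throughout the stage.

*Step 3: joining the stages.* Join the end of each stage to the start of the next by a straight segment in force space. Equations (3) are affine, so they hold on the segment. All the $w_i$ are positive at its ends, and hence along it.

On a segment, $h_i'w_i-h_iw_i'$ is constant. A cable thus advances along the whole segment if $x_i\sigma_i$ is larger at the final end. For small $\epsilon$, this holds for the two cables that exchange roles by the endpoint choices in Step 2. It holds for the third cable by (12).

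We now have a closed curve of equilibria with six corners. At each corner all $w_i$ are positive, and both one-sided velocities satisfy

$$x_i(h_i'w_i-h_iw_i')>0,\qquad i=1,2,3.$$

These inequalities are strict and linear in the velocity. Round each corner inside the affine space (3), using velocities close to convex combinations of the two one-sided ones. The inequalities persist.

Finally put $a_i=w_i$. Put $\bar\sigma_i=h_i/w_i$ wherever $w_i>0$, and keep the choice of Step 2 elsewhere. Extend $d_i$ by zero outside stage $i$. Then (R1)–(R3) hold. ∎

**Fact 4.** *For a generic panel, there are periodic flights satisfying (6) with $r=1$ and $w_i\ge c\eta$. As $\eta\to0$, their curves $P_i$ converge in $C^1$ to the curves $(\bar\sigma_i,d_i)$ of any prescribed relay.*

*Proof.* Apply Proposition 3 to $(a_i,d_i)$ with $s_i=\sqrt{\eta\mu_i}$, and consider the forces

$$\hat u_i=(a_i)_{(s_i)}\,(\bar\sigma_i,1).$$

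By (R2), they satisfy (3) up to a periodic wrench error $E(t)$. This error tends to zero in $C^1$ and is bounded in $C^2$.

By (R1), the three open sets $\{t:a_j>0,\ a_k>0\}$ cover the time circle. Take a smooth partition of unity $\chi_{jk}$ subordinate to them, independent of $\eta$. Cancel $\chi_{jk}E$ by forces at $B_j$ and $B_k$. The corrected forces satisfy (3) exactly. The total correction on cable $i$ tends to zero in $C^1$, is bounded in $C^2$, and is supported in a fixed compact set $J_i\subset\{a_i>0\}$.

Outside $J_i$, Proposition 3 and (4) give $P_i=(\bar\sigma_i,(d_i)_{(s_i)})$ and $w_i\ge c\eta$. On a fixed neighborhood of $J_i$ we have $d_i=0$ and $w_i\ge c$, so $P_i=(h_i,\eta\mu_i)/w_i$ is a smooth function of the force and $\eta$.

In both regions, $P_i$ is bounded in $C^2$ and converges in $C^1$ to $(\bar\sigma_i,d_i)$. Property (R3) gives the lower speed bound in (6). ∎

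The three cases together solve Problem 1.

**Theorem 1.** *Fix a panel and a tilt axis. Let $\alpha$ be $0$, $\frac12$ or $1$ according as the panel is generic, apex or blocked. There is a $K_0$, depending only on the anchor coordinates, such that for each $K\ge K_0$ there are $c,C>0$ with*

$$cL\sin^\alpha\delta\ \le\ \rho^*(\delta,K)\ \le\ CL\sin^\alpha\delta\qquad\text{for all }L>0,\ \delta\in(0,\pi/2].$$

*The lower bound is achieved by smooth periodic flights. For sufficiently small $\delta$, these flights have $T_i\ge c\,m_Lg\sin^{1-\alpha}\delta$, while every $K$-flight of radius $\rho$ has*

$$\inf_tT_i(t)\le C\,m_Lg\,\frac L\rho\,\sin\delta,\qquad i=1,2,3.$$

*Proof.* For small $\delta$, the claims follow from Facts 2–4 and Proposition 1, because $T_i=m_Lg\cos\delta\,w_i\sqrt{1+\|P_i\|^2}$.

For $\delta$ bounded away from zero, the upper bound follows from $\rho\le L$. For the lower bound we use the design of [2]. Add to $\mathbf f_i=\mu_im_Lg\,\mathbf e_3$ sinusoidal internal forces along the three sides, with a small fixed amplitude and phases $0,\pi/3,2\pi/3$. The cables point upward. Each $\dot{\mathbf f}_i$ is nonzero and lies in the anchor plane, while $\mathbf f_i$ does not lie in it. Hence $\dot{\mathbf q}_i\ne\mathbf 0$. Compactness in the phase and in $\delta$ gives (2) with uniform constants. ∎

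*Remark.* The last inequality shows that the minimum tensions of our flights have the largest order compatible with their radius. The upper bounds on $\rho$ assume no limit on tangential acceleration. By (6), our flights nevertheless have total acceleration at most $Cv^2/(L\sin^\alpha\delta)$.

### E. Further degenerate situations

*a) The exactly vertical panel.* Here we also allow continuous tensions $T_i\ge0$. The carriers remain at distance $L$ from their anchors, on $C^2$ paths satisfying (2).

**Fact 5.** *At $\delta=0$ there is no $K$-flight with positive tensions. If zero tension is allowed, a $K$-flight exists for some $K$ if and only if the panel is generic.*

*Proof.* Define $P_i$ from $\mathbf q_i$ as before. The normal balance is now $w_iy_i=0$. If $y_i\equiv0$, the lower speed bound makes $\sigma_i$ unbounded. So $y_i\neq0$, and hence $w_i=0$, on some open interval. This proves the first claim.

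For a generic panel, a relay is itself a flight, with $w_i=a_i$ and $P_i=(\bar\sigma_i,d_i)$.

For any other panel, consider an interval on which $w_1=0$. If $x_2x_3>0$ and $z_2=z_3$, this contradicts (10). If $x_2=0$, the moment balance about $B_2$ gives $w_3A_3=0$ there. If $w_3>0$ on a subinterval, then $A_3=y_3=0$ on it, and carrier 3 stops. Otherwise $w_2=1$ and $\sigma_2=y_2=0$ on the whole interval, and carrier 2 stops. ∎

*b) A CoM outside the anchor plane.* For such a load, the hypothesis of [2] also fails when the vertical through the CoM crosses a side of the triangle. If the plane is oblique, this too forces no loss of radius.

**Fact 6.** *Consider any rigid load with non-collinear anchors. Suppose that at the attitude $\mathbf R_0$ the anchor plane is neither horizontal nor vertical, and the vertical through the CoM meets the open side $B_2B_3$. Then there are $K$ and $c>0$ such that every attitude sufficiently near $\mathbf R_0$ that satisfies the hypothesis of [2] admits a periodic $K$-flight of radius $cL$.*

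*Proof.* Measure forces in units of $m_Lg$. Use a body frame $(\mathbf e_x,\mathbf e_z,\mathbf n)$ with $\mathbf n$ normal to the anchor plane, chosen so that at $\mathbf R_0$ we have $\mathbf e_x\cdot\mathbf e_3=0$ and $\mathbf e_z\cdot\mathbf e_3>0$.

Let $\nu_i$ be the barycentric coordinates of the point where the vertical through the CoM meets the plane. The forces $\nu_i\mathbf e_3$ form an equilibrium. As the attitude tends to $\mathbf R_0$, the normal component $N=\nu_1\mathbf e_3\cdot\mathbf n\ne0$ tends to zero, while $\nu_2$ and $\nu_3$ have positive limits.

Write $\mathbf b_{ij}=\mathbf b_j-\mathbf b_i$. Choose $\sigma^0$ so that $\sigma^0\mathbf e_x+\mathbf e_z$ is parallel to neither $\mathbf b_{12}$ nor $\mathbf b_{13}$. With $a,d$ as in (11) and $s=\sqrt{|N|}$, put

$$\mathbf f_1=(\epsilon a)_{(s)}\Big[(\sigma^0+\epsilon\sin t)\,\mathbf e_x+\mathbf e_z+\operatorname{sgn}(N)\,(\epsilon d)_{(s)}\,\mathbf n\Big].$$

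Its normal component is $N$, so $\mathbf f_1-\nu_1\mathbf e_3=\kappa_2\mathbf b_{12}+\kappa_3\mathbf b_{13}$ for some functions $\kappa_2,\kappa_3$. We complete it to an equilibrium by

$$\mathbf f_2=\nu_2\mathbf e_3-\kappa_2\mathbf b_{12}+\epsilon\cos t\;\mathbf b_{23},\qquad\mathbf f_3=\nu_3\mathbf e_3-\kappa_3\mathbf b_{13}-\epsilon\cos t\;\mathbf b_{23}.$$

Fix a small $\epsilon>0$, and let the attitude tend to $\mathbf R_0$ with $N$ of either fixed sign. By Proposition 3, the three cable directions are bounded in $C^2$ and converge in $C^1$. Their limits point strictly upward. It remains to check that the limits are regular.

For cable 1, the limit in the chart is $(\sigma^0+\epsilon\sin t,\pm\epsilon d)$, which is regular by (11). For $j=2,3$, the limit of $\kappa_j$ is $\epsilon\kappa_j^0a+O(\epsilon^2)$ in $C^1$, with a constant $\kappa_j^0\ne0$. By (11), the limit of $\dot{\mathbf f}_j$ is then a nonzero vector in the anchor plane. The limit of $\mathbf f_j$ has a nonzero normal component, so its direction is a regular curve. ∎

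## IV. Worked Example

Like the formulation in [2], Problem 1 does not forbid contact between cables. The following example shows that a radius of order $L$ is compatible with cables that never meet.

Take $B_1=(-4,-1)$, $B_2=(1,-1)$ and $B_3=(3,2)$ in the coordinates $(x,z)$. The CoM is the centroid, and the panel is generic. Steps 2 and 3 of Proposition 4 need only three equilibria $F^i(\xi_i)$ satisfying (12). We choose the following ones.

| Equilibrium | $\xi$ | $(\sigma_1,w_1)$ | $(\sigma_2,w_2)$ | $(\sigma_3,w_3)$ |
|---|---|---|---|---|
| $F^2$ | $-4$ | $(-\frac43,\frac3{11})$ | unloaded | $(\frac12,\frac8{11})$ |
| $F^1$ | $\frac12$ | unloaded | $(-\frac23,\frac34)$ | $(2,\frac14)$ |
| $F^3$ | $-5$ | $(-1,\frac15)$ | $(\frac14,\frac45)$ | unloaded |

Each row satisfies (3), and the inequalities (12) read $\frac32<6$, $-\frac23<\frac14$ and $4<\frac{16}3$.

Choose racetracks that overshoot these slopes only slightly. By Fact 4, for all small $\delta$ the slopes $\sigma_1,\sigma_2,\sigma_3$ stay within $0.1$ of the intervals

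$$[-\tfrac43,-1],\qquad[-\tfrac23,\tfrac14],\qquad[\tfrac12,2],$$

respectively. In particular, $\sigma_1<\sigma_2<\sigma_3$ at all times.

Project the cables onto the plane of the panel. Cables 1 and 2 start at the same height and diverge. At the height of $B_3$, the line of cable 2 has $x\le1+3\cdot0.35=2.05<3$. Above that height, cables 2 and 3 diverge. The projections are therefore disjoint for every $L$.

Thus, for a fixed $K$, this panel can be held arbitrarily close to vertical with taut, disjoint cables and turning radius at least $cL$. By Fact 1, every single-frequency sinusoidal design under the same limits has radius at most $CL\sin\delta$.

## V. Conclusions and Future Work

We found the order of the largest turning radius of three non-stopping carriers holding a tilted panel, for every anchor triangle and sufficiently loose elevation and speed limits. For generic panels, the collapse of the radius near the vertical comes from the sinusoidal design and can be avoided. For apex and blocked panels it is unavoidable, with exponents $\frac12$ and $1$. In all cases, near the vertical, a radius $\rho$ requires each tension to fall to at most order $m_Lg\,(L/\rho)\sin\delta$.

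We have not optimized $K_0$ or the other constants, and the carriers were modeled only through the limits (2). Two open problems are to find the narrowest speed band that admits a relay, and to classify the remaining degenerate attitudes of loads whose CoM is outside the anchor plane. The effect of cable mass and drag on a lightly loaded cable should be studied before a relay is flown.
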